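# THE SPEED OF THE PROXIMAL POINT METHOD CHARACTERIZES SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the proximal point method with the squared norm as penalty, applied to a lower semicontinuous convex function which attains its minimum on a real Banach space. The level sets need not be bounded. If the initial error and the initial distance to a solution are at most 1, and the step sizes add up to $t$, then the error is at most $(1+3t)^{-1/3}$. In each non-superreflexive space this is, for every $t$, the exact worst case over all functions and step sizes. In such a space, a single Lipschitz function also has an orbit with error $k^{-1/3+o(1)}$ after $k$ unit steps. In each superreflexive space the error is $O(t^{-\theta})$ for some $\theta>1/3$. The worst-case error has an exact exponent in every space, and when it exceeds $1/3$ it alone bounds the power type of a uniformly convex renorming. We treat all powers $s>1$ of the norm. The dichotomy also holds when proximal steps are averaged as in the parallel scheme of Butnariu and Iusem.

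**Keywords:** Proximal point method, Rate of convergence, Superreflexive Banach space, J-convexity, Bregman distance, Uniformly convex renorming.

## 1. INTRODUCTION

Let $g:B\to(-\infty,+\infty]$ be a proper, lower semicontinuous, convex function on a Banach space $B$, and let $z$ be a minimizer of $g$. The proximal point method of Martinet [12] and Rockafellar [16] is the iteration

$$x^{k+1}\in\operatorname{argmin}\{g(x)+(\omega_k/2)\|x-x^k\|^2\},\tag{1.1}$$

where $\omega_k>0$. Put $t_k=\sum_{j<k}1/\omega_j$. For Hilbert spaces, Güler [8] proved that

$$g(x^k)-g(z)\le \frac{\|x^0-z\|^2}{2t_k}.\tag{1.2}$$

In a smooth Banach space with duality mapping $J$, a step of (1.1) amounts to solving

$$0\in\partial g(x^{k+1})+\omega_kJ(x^{k+1}-x^k).\tag{1.3}$$

Butnariu and Iusem [3] set this inclusion aside for computational reasons and penalized by a Bregman distance $D_f$ instead. For $f=\frac12\|\cdot\|^2$, a case also studied in [1], their step is

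$$0\in\partial g(x^{k+1})+\omega_k\big(J(x^{k+1})-J(x^k)\big).\tag{1.4}$$

They also introduced a parallel scheme, which averages steps computed with different parameters. The estimate (1.2) survives for (1.4), with $D_f(z,x^0)$ in place of $\frac12\|x^0-z\|^2$ (see [4] and [3, Lemma 2]). As is pointed out in [3], however, (1.3) and (1.4) are different methods. This leaves the question of how fast the original method is, and which property of the space decides its speed.

The obstacle is that $\|x^k-z\|$ may increase along (1.1). The usual estimate for descent in a general norm therefore involves the radius of the initial level set [10], which can be infinite. The recent estimates for proximal steps over norm balls in [7] involve the distances $\|x^k-z\|$ themselves.

In this paper we prove a dichotomy. In every Banach space the error of (1.1) is $O(t_k^{-1/3})$, with an explicit bound depending only on the initial error and the initial distance. If $B$ is not superreflexive, this bound cannot be lowered by any amount at any time $t$. This case includes the infinite dimensional spaces $L^1$, $L^\infty$ and $C(K)$ under all equivalent norms. It also includes some reflexive, smooth, strictly convex spaces, in which (1.3) can need essentially the cube of the number of steps that suffices for (1.4). If $B$ is superreflexive, the exponent $1/3$ improves. The improvement holds for the given norm, which need not be smooth or strictly convex.

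The universal bound comes from trading the growth of a norm against the decay of the error. That idea is due to DeVore and Temlyakov [5], who obtained the exponent $1/3$ for the squared error of the pure greedy algorithm, and it was used for AdaBoost in [13]. For the greedy algorithm the exponent $1/3$ is not sharp (see [11]). Our main work is to decide exactly when it is sharp for (1.1). We show that an orbit which nearly attains the bound produces the configurations of vectors by which James [9] and Schäffer and Sundaresan [17] detect the failure of superreflexivity. Conversely, we turn such configurations into slow orbits and join infinitely many of them, losing only a fixed factor at each junction. The functions are maxima of affine functions, as is customary in worst-case analysis (cf. [18]).

The results are stated in Section 2 and proved in Section 3. Section 4 compares (1.3) with (1.4) and discusses the dependence on the norm.

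## 2. A RATE ANALYSIS OF THE PROXIMAL POINT METHOD

We work under the following assumptions:

(A) $B\ne\{0\}$ is a real Banach space;

(B) $g:B\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and has a minimizer $z$;

(C) $s>1$ is fixed, $q=1/(s-1)$ and $m=(s+1)/(s-1)=2q+1$.

The method (1.1) corresponds to $s=2$, $q=1$, $m=3$. For $\omega>0$, let $T_\omega(x)$ be the set of minimizers of $y\mapsto g(y)+(\omega/s)\|y-x\|^s$. An *orbit* is a finite or infinite sequence with $g(x^0)<\infty$ and

$$x^{k+1}=\int_0^{b_k}y_k(\omega)\,d\lambda_k(\omega).\tag{2.1}$$

Here $\lambda_k$ is a Borel probability measure on $(0,b_k]$, the function $y_k$ is Bochner integrable, and $y_k(\omega)\in T_\omega(x^k)$ for $\lambda_k$-almost all $\omega$. This is the parallel scheme of [3] with a norm penalty. The orbit is *sequential* if each $\lambda_k$ is concentrated at $\omega_k=b_k$. The *time* of the $k$-th iterate is $t_k=\sum_{j<k}b_j^{-q}$.

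If $B$ is reflexive and strictly convex, then $T_\omega(x)$ is a singleton. In general, our upper bounds apply to every orbit, and our lower bounds construct orbits.

Define the *worst-case error* by

$$W_B(t)=\sup\,\{g(x^k)-g(z)\},$$

where the supremum is over all $g,z$ satisfying (B) and all sequential orbits with

$$\|x^0-z\|\le1,\qquad g(x^0)-g(z)\le1,\qquad t_k\ge t.$$

Recall that $B$ is superreflexive if and only if it has an equivalent uniformly convex norm [6].

**Theorem 1.** *For an orbit, write $E_k=g(x^k)-g(z)$ and $R=\|x^0-z\|$, and suppose that $E_0>0$.*

(I) *In every Banach space, every orbit satisfies*

$$E_k\le E_0\big[1+m\,t_k(E_0/R^s)^q\big]^{-1/m}.\tag{2.2}$$

(II) *If $B$ is superreflexive, there are $\gamma\in[0,1)$, depending only on $B$, and $K>0$, depending only on $s$, such that every orbit satisfies*

$$E_k\le E_0\big[1+K\,t_k(E_0/R^s)^q\big]^{-(s-1)/(1+s\gamma)}.\tag{2.3}$$

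(III) *If $B$ is not superreflexive, then*

$$W_B(t)=(1+mt)^{-1/m}\quad\text{for all }t>0.\tag{2.4}$$

*In this case there are also a Lipschitz convex function $g$ with a minimizer, and an infinite sequential orbit with $\omega_k=1$ for all $k$, such that*

$$E_k=k^{-1/m+o(1)}\quad\text{as }k\to\infty.\tag{2.5}$$

The exponent in (2.3) exceeds $1/m$. Thus an arbitrarily small gain over the universal bound, at a single time, forces a better power of $t$.

**Corollary 1.** *The following are equivalent:*

(a) *$B$ is superreflexive;*

(b) *$W_B(t)<(1+mt)^{-1/m}$ for some $t>0$;*

(c) *$W_B(t)=O(t^{-\theta})$ for some $\theta>1/m$;*

(d) *for every $g$ satisfying* (B), *each infinite sequential orbit with $\omega_k\equiv1$ has error $O(k^{-\theta})$ for some $\theta>1/m$, which may depend on the orbit.*

The next result shows that one number governs the sequential method for all powers of the norm, and that this number controls the geometry of the space.

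**Theorem 2.** (I) *Each Banach space $B\neq\{0\}$ has a number $\gamma(B)\in[0,1]$ such that, for every $s>1$,*

$$\lim_{t\to\infty}\frac{\log W_B(t)}{\log t}=-\frac{s-1}{1+s\gamma(B)}.\tag{2.6}$$

*One has $\gamma(B)<1$ if and only if $B$ is superreflexive.*

(II) *For each $\gamma_0<1$ there is $p\in[2,\infty)$ such that every Banach space with $\gamma(B)\le\gamma_0$ has an equivalent norm whose modulus of convexity is of power type $p$.*

Power type $p$ means that the modulus of convexity at $\varepsilon$ is at least a positive constant times $\varepsilon^p$. Part (II) assumes nothing about the constant in the rate estimate.

## 3. PROOFS OF THEOREMS 1 AND 2

We use three known results.

**(F1)** (James, Schäffer and Sundaresan; see [9], [17] and [15, Chapter 11].) $B$ is not superreflexive if and only if, for all $n$ and $\varepsilon>0$, its unit ball contains $v_1,\dots,v_n$ with

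$$\Big\|\sum_{j<i}v_j-\sum_{j\ge i}v_j\Big\|\ge n-\varepsilon\qquad(1\le i\le n).$$

**(F2)** (Bishop, Phelps and Bollobás [2].) For each $\eta>0$ there is $\varepsilon>0$ with the following property. In any Banach space, if $\|v\|\le 1$, $\|\varphi\|\le1$ and $\varphi(v)\ge1-\varepsilon$, then there are $v',\varphi'$ of norm one, within $\eta$ of $v,\varphi$, with $\varphi'(v')=1$.

**(F3)** (Pisier [14].) Every superreflexive space has an equivalent norm whose modulus of convexity is of some finite power type.

Call $(v_j,\varphi_j)_{j=1}^n$ an *$(n,\varepsilon)$-system* if $v_j\in B$ and $\varphi_j\in B^*$ have norm at most one and

$$\varphi_i(v_j)\ge1-\varepsilon\quad(j<i),\qquad \varphi_i(v_j)\le-(1-\varepsilon)\quad(j\ge i).$$

The system is *exact* if $\varphi_j(v_j)=-1$ for all $j$. A subspace *contains* the system if it contains its vectors. Norming the sums in (F1) shows that $B$ is not superreflexive if and only if it contains $(n,\varepsilon)$-systems for all $n,\varepsilon$. By (F2), these can be taken exact.

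From now on $z=0$, $g(0)=0$, $E_k=g(x^k)$ and $r_k=\|x^k\|$. An orbit stays at a minimizer once it reaches one, so we consider only indices with $E_k>0$.

The first lemma describes a single step.

**Lemma 1.** *Let $0<E=g(x)<\infty$ and $y\in T_\omega(x)$. Put $d=\|x-y\|$, $\sigma=\omega d^{s-1}$ and $\delta=1-g(y)/E$. Then $d>0$, $\delta>0$, and there is $\varphi\in B^*$ with*

$$\|\varphi\|=1,\qquad\varphi(x-y)=d,\qquad g(u)\ge g(y)+\sigma\varphi(u-y)\quad(u\in B).\tag{3.1}$$

*Moreover,*

$$\sigma d\le\delta E,\qquad g(y)\le\sigma\varphi(y),\qquad d\le\delta\varphi(x),\qquad(1-\delta)E\le\omega\delta^{s-1}\|x\|^s.\tag{3.2}$$

*Conversely,* (3.1) *with $\sigma=\omega d^{s-1}$ implies $y\in T_\omega(x)$.*

**Proof.** The penalty is continuous, so the subdifferential sum rule shows that (3.1) is the necessary and sufficient optimality condition. If $d=0$, then $x$ minimizes $g$, which is excluded. Taking $u=x$ and $u=0$ gives the first two inequalities of (3.2). They imply

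$$\varphi(x)=d+\varphi(y)\ge d+(1-\delta)E/\sigma\ge d/\delta.$$

Finally, $(1-\delta)E\le\sigma\varphi(y)\le\sigma\|x\|\le\omega(\delta\|x\|)^{s-1}\|x\|$. □

The next lemma converts a bound on the growth of an orbit into a rate.

**Lemma 2.** *For an orbit, put $\delta_k=1-E_{k+1}/E_k$. Then $\delta_k>0$ and*

$$r_{k+1}\le(1+\delta_k)r_k,\qquad r_{k+1}E_{k+1}\le(1-\delta_k^2)\,r_kE_k.\tag{3.3}$$

*Suppose that $r_k\le AE_k^{-\gamma}$ for all $k$, where $\gamma\ge0$, and put $\mu=q(1+s\gamma)$. Then*

$$E_k^{-\mu}\ge E_0^{-\mu}+\min(1,q)\,A^{-sq}\,t_k.\tag{3.4}$$

*If $\gamma=1$, the factor $\min(1,q)$ can be replaced by $m$.*

**Proof.** Let $\delta(k,\omega)=1-g(y_k(\omega))/E_k$. Jensen's inequality and (3.2) give

$$\int\delta(k,\omega)\,d\lambda_k\le\delta_k,\qquad\|y_k(\omega)-x^k\|\le\delta(k,\omega)\,r_k.\tag{3.5}$$

This proves (3.3). Some $\omega\le b_k$ has $\delta(k,\omega)\le\delta_k$, so (3.2) also gives $(1-\delta_k)E_k\le b_k\delta_k^{s-1}r_k^s$. With $u=1/(1-\delta_k)$, we obtain

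$$b_k^{-q}\le A^{sq}\,\delta_ku^q\,E_k^{-\mu}.$$

On the other hand, $E_{k+1}^{-\mu}-E_k^{-\mu}=(u^\mu-1)E_k^{-\mu}$ and

$$u^\mu-1\ge u^q\big(1-(1-\delta_k)^q\big)\ge\min(1,q)\,\delta_ku^q.$$

Summation gives (3.4). If $\gamma=1$, then $\mu=m$, and $\sinh(mv)\ge m\sinh v$ with $v=\frac12\log u$ gives

$$u^m-1\ge mu^q(u-1)\ge m\delta_ku^q.\qquad\square$$

By (3.3) we may take $\gamma=1$ and $A=r_0E_0$. This proves Theorem 1(I), and also $W_B(t)\le(1+mt)^{-1/m}$.

We now show that in a superreflexive space the product $r_kE_k$ cannot stay almost constant.

**Lemma 3.** *If $B$ is superreflexive, there is $\varepsilon>0$, depending only on $B$, such that every orbit with $E_N\le E_0/2$ satisfies $r_NE_N\le(1-\varepsilon)r_0E_0$.*

**Proof.** Otherwise there is a sequence of such orbits, with varying $g$, $s$ and $N$, for which $r_NE_N/(r_0E_0)\to1$. We write $o(1)$ for quantities tending to zero along this sequence. Rescaling the function and its argument changes only the parameters, so we assume $r_0=E_0=1$. Fix $n$, and fix $h>0$ with $H:=(4n+1)h\le1/4$.

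*Step 1: the orbit moves almost straight away from the origin.* Put $a_k=1/E_k$. By (3.3), uniformly along the orbit,

$$(1-o(1))a_k\le r_k\le a_k,\qquad\delta_k=o(1).$$

Let $\kappa(k,\omega)=a_k\delta(k,\omega)$. By (3.5),

$$\|y_k(\omega)-x^k\|\le\kappa(k,\omega),\qquad\int\kappa(k,\omega)\,d\lambda_k\le a_{k+1}-a_k.$$

In particular, $\|x^l-x^k\|\le a_l-a_k$ for $k\le l$. Hence, whenever $\|\varphi\|\le1$ and $\varphi(x^l)\ge a_l-o(1)$, we have

$$\varphi(x^k)\ge a_k-o(1)\quad(k\le l)\tag{3.6}$$

and

$$\sum_{k<l}\int\big[\kappa(k,\omega)-\varphi(y_k(\omega)-x^k)\big]d\lambda_k\le a_l-1-\varphi(x^l-x^0)\le o(1).\tag{3.7}$$

The integrands in (3.7) are nonnegative.

*Step 2: selection of proximal steps.* For $0\le j\le2n$, let

$$I_j=\{k:\ 2jh\le a_k-1<(2j+1)h\}.$$

The numbers $a_k$ increase from $1$ to at least $2$ with ratios $1+o(1)$. So $r_k$ increases by $h-o(1)$ across $I_j$, and

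$$\sum_{k\in I_j}\int\kappa(k,\omega)\,d\lambda_k\ge h-o(1).\tag{3.8}$$

By backward induction we choose $k_j\in I_j$ and functionals $\varphi_j$ of norm one such that

$$\varphi_j(u_j)\ge\alpha_j-o(1),\qquad\text{where }u_j=x^{k_j},\quad\alpha_j=a_{k_j}.$$

Take any $k_{2n}\in I_{2n}$ and let $\varphi_{2n}$ norm $u_{2n}$. Suppose the choices are made for all $i>j$. Add the inequalities (3.7) for these $\varphi_i$ and compare with (3.8). This gives $k_j\in I_j$ and a parameter $\omega$ for which $y_j:=y_{k_j}(\omega)\in T_\omega(u_j)$ and $\kappa_j:=\kappa(k_j,\omega)$ satisfy

$$\varphi_i(y_j-u_j)\ge(1-o(1))\kappa_j\qquad(i>j).\tag{3.9}$$

Let $\varphi_j,d_j,\sigma_j$ be given by Lemma 1 for this step. Then $d_j\ge(1-o(1))\kappa_j$, and (3.2) gives $\varphi_j(u_j)\ge\alpha_jd_j/\kappa_j\ge\alpha_j-o(1)$. This completes the induction. By (3.6) and (3.9),

$$\varphi_i(y_j)\ge\alpha_j+\kappa_j-o(1)\qquad(i>j).\tag{3.10}$$

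*Step 3: earlier functionals at later points.* Put $e_j=g(y_j)=(\alpha_j-\kappa_j)/\alpha_j^2$. We claim that

$$\varphi_i(y_j)\le\alpha_i^2e_j+o(1)\qquad(i<j<2n).\tag{3.11}$$

By (3.1),

$$\varphi_i(y_j)\le\varphi_i(y_i)+\frac{e_j-e_i}{\sigma_i},\qquad\varphi_i(y_i)\le\alpha_i-d_i\le\alpha_i^2e_i+o(1).$$

If $e_j\le e_i$, the claim follows because (3.2) gives $1/\sigma_i\ge\alpha_i^2d_i/\kappa_i\ge\alpha_i^2-o(1)$.

If $e_j>e_i$, then (3.1) at $y_j$ gives $\varphi_j(y_i)<\varphi_j(y_j)\le\alpha_j$. With (3.10), this shows that $\kappa_i\le H+o(1)$, so $e_i$ is bounded away from zero. Now (3.2) gives $1/\sigma_i\le\varphi_i(y_i)/e_i\le\alpha_i^2+o(1)$, and the claim follows again.

*Step 4: construction of a system.* For $1\le j<2n$, define

$$L_j=\alpha_j-\alpha_{j-1}+\kappa_j\ge h,\qquad v_j=(y_j-u_{j-1})/L_j.$$

Then $\|v_j\|\le1$, and (3.10) gives $\varphi_i(v_j)\ge1-o(1)$ for $i>j$. For $i<j$,

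$$\varphi_i(u_{j-1})\ge\varphi_i(u_i)-\|u_{j-1}-u_i\|\ge2\alpha_i-\alpha_{j-1}-o(1).$$

Subtracting (3.11), and using $1\le\alpha_i\le\alpha_j\le1+H$, we get

$$\begin{aligned}\varphi_i(u_{j-1}-y_j)&\ge\alpha_j-\alpha_{j-1}-\frac{(\alpha_j-\alpha_i)^2}{\alpha_j}+\frac{\alpha_i^2}{\alpha_j^2}\kappa_j-o(1)\\&\ge L_j\big(1-2H-H^2/h\big)-o(1).\end{aligned}$$

Thus $(v_{2j-1},\varphi_{2j-2})_{j=1}^n$ is an $(n,\,2H+H^2/h+o(1))$-system. For fixed $n$, the number $2H+H^2/h$ tends to zero with $h$. This contradicts (F1). □

**Lemma 4.** *If $B$ is superreflexive, there is $\gamma\in[0,1)$ such that $r_k\le2r_0(E_0/E_k)^\gamma$ for every orbit.*

**Proof.** With $\varepsilon$ from Lemma 3, choose $\alpha\in(0,1/2]$ such that $16^{-\alpha}\ge1-\varepsilon$. Cut the orbit into pieces, ending each piece as soon as the error is at most half of its value at the start of that piece.

Suppose that a complete piece multiplies the error by $\vartheta\le1/2$. By (3.3), the norm at most doubles before the last step of the piece, and at most doubles in that step. So the piece multiplies $r_kE_k$ by at most $\min(1-\varepsilon,4\vartheta)$. This is at most $\vartheta^\alpha$, as one sees by treating $\vartheta\ge1/16$ and $\vartheta<1/16$ separately.

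On the final incomplete piece, $r_kE_k$ does not increase and the error falls by a factor of less than two. Hence $r_kE_k\le r_0E_0(2E_k/E_0)^\alpha$. Take $\gamma=1-\alpha$. □

Lemma 2 with $A=2r_0E_0^\gamma$ now proves Theorem 1(II). For the lower bounds we need to realize a polygonal line as an orbit.

**Lemma 5.** *Let $u_j=u_{j-1}+d_jv_j$, $j\ge1$, be a finite or infinite sequence, where $d_j>0$ and $\|v_j\|=\|\varphi_j\|=-\varphi_j(v_j)=1$. Let $\sigma_1\ge\sigma_2\ge\dots>0$ and $e_j=e_{j-1}-\sigma_jd_j\ge0$. Put*

$$\ell_j(u)=e_{j-1}+\sigma_j\varphi_j(u-u_{j-1}),$$

*and suppose that*

$$\ell_j(0)\le0,\qquad\ell_j(u_l)\le e_l\quad(l>j).\tag{3.12}$$

*Then $g=\max(0,\sup_j\ell_j)$ is convex and Lipschitz, $g(0)=0$ and $g(u_j)=e_j$. Dividing each segment $[u_{j-1},u_j]$ into $N_j$ equal parts gives a sequential orbit of $g$. On the $j$-th segment the parameter is $\sigma_j(N_j/d_j)^{s-1}$ and the time spent is $d_j\sigma_j^{-q}$.*

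**Proof.** The functions $\ell_j$ are $\sigma_1$-Lipschitz and nonpositive at $0$, which gives the first assertions. We have $\ell_j(u_j)=e_j$ and, for $l<j$,

$$\ell_j(u_l)\le e_{j-1}+\sigma_j\sum_{l<i<j}d_i\le e_l.$$

Thus $\ell_j(u_l)\le e_l$ for all $j,l$. It follows that $g=\ell_j$ on $[u_{j-1},u_j]$, so $\sigma_j\varphi_j$ is a subgradient of $g$ there. Hence (3.1) holds for each step. □

Observe that

$$\text{if }\ \sigma_j\varphi_j(v_i)\le-\sigma_i\ \text{ for }j<i\le l,\quad\text{then }\ \ell_j(u_l)\le e_l.\tag{3.13}$$

**Lemma 6.** *If $B$ is not superreflexive, then* (2.4) *holds.*

**Proof.** Let $M=(1+mt)^{1/m}$ and $0<\eta<1/M$. Take an exact $(n+1,\varepsilon)$-system indexed by $0,\dots,n$. Set

$$u_0=v_0,\quad e_0=1-\eta,\quad d_j=d=\frac{M-1}n,\quad\rho_j=1+jd,\quad\sigma_j=\rho_j^{-2}.$$

Comparison with the integral of $\rho^{-2}$ gives, uniformly in $j$,

$$1/\rho_j-\eta\le e_j\le1/\rho_j-\eta+O(1/n).$$

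Since $\varphi_j(u_{j-1})\ge(1-\varepsilon)\rho_{j-1}$, we have $\ell_j(0)<0$ for all $j$ when $n$ is large and $\varepsilon$ is small. Decrease $\varepsilon$ so that $(1-\varepsilon)\sigma_j>\sigma_{j+1}$ for all $j$. By (3.13), Lemma 5 applies. The total time is

$$\sum_{j=1}^nd\rho_j^{m-1}\ge\int_1^M\rho^{m-1}d\rho=t,$$

and the final error is at least $1/M-\eta$. Let $\eta\to0$. □

To obtain one infinite slow orbit, we must steer from an arbitrary point into a new system with a bounded loss. From here to the end of this section, $c=10^{-4}$.

**Lemma 7.** *For all $n$ and $\varepsilon>0$ there are $N$ and $\varepsilon'>0$, depending only on $n,\varepsilon$, with the following property. Let $\|x\|=\|\pi\|=\pi(x)=1$, and let $Y\subset\ker\pi$ be a closed subspace containing an $(N,\varepsilon')$-system. Then there are unit vectors $v_0,\dots,v_n\in\mathbb Rx+Y$ and unit functionals $\varphi_0,\dots,\varphi_n$ with $\varphi_j(v_j)=-1$ such that:*

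(i) *$(v_j,\varphi_j)_{j=1}^n$ is an $(n,\varepsilon)$-system;*

(ii) *$\pi(v_0)\le-1/4$, and $|\pi(v_j)|\le\varepsilon$ for $j\ge1$;*

(iii) *$\varphi_0(v_j)\le-c$ for $j\ge1$;*

(iv) *$\varphi_j(x+v_0/8)\ge c$ for $j\ge0$.*

**Proof.** Throughout, $N$ is large and $\varepsilon'\le c$ is small. Let $(w_j,\chi_j)$ be the given system. Passing to a subsystem of proportional length, which we again call $N$, we may assume that all $\chi_j(x)$ are within $c$ of one number. Put

$$w=\frac1N\sum_jw_j,\qquad F(\beta)=\|x+\beta w\|.$$

Then $1-\varepsilon'\le\|w\|\le1$. The function $F$ is convex and 1-Lipschitz, and $F\ge1$ because $\pi(w)=0$.

Let $\beta$ minimize $F(\beta)-\beta/4$ on $[1/4,\infty)$. Since

$$(3/4-\varepsilon')\beta-1\le F(1/4)-1/16\le19/16,$$

we have $\beta\le3$. The function $F$ has a subgradient $a$ at $\beta$, with $a=1/4$ if $\beta>1/4$ and $a\in[1/4,1]$ otherwise. In both cases $a\beta\le3/4$. By the chain rule there is a unit functional $\varphi_0$ norming $x+\beta w$ with $\varphi_0(w)=a$. Then $\varphi_0(x)=F(\beta)-a\beta\ge1/4$. Define

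$$v_0=-\frac{x+\beta w}{F(\beta)},\qquad x'=x+v_0/8.$$

We have $\varphi_0(v_0)=-1$, $\pi(v_0)\le-1/4$ and $\varphi_0(x')\ge1/8$.

Since $\varphi_0(w)\ge1/4$, at least $N/8$ indices satisfy $\varphi_0(w_j)\ge1/8$. Next, $\chi_j(w)$ is within $\varepsilon'$ of $2(j-1)/N-1$, and $\beta/(8F(\beta))\in[1/40,3/8]$. So there are numbers $a_0$ and $a_1\ge1/20$ with

$$|\chi_j(x')-(a_0-a_1j/N)|\le2c\quad\text{for all }j.$$

Consequently, at most $160cN+1\le N/16$ indices have $|\chi_j(x')|<2c$. We can therefore pass to a subsystem of length $n+1$ on which $\varphi_0(w_j)\ge1/8$, $|\chi_j(x')|\ge2c$, and $\chi_j(x')$ has constant sign. For $1\le j\le n$, put

$$(v_j,\varphi_j)=\begin{cases}(-w_j,\,-\chi_j)&\text{if this sign is negative},\\(-w_{n+1-j},\,\chi_{n+2-j})&\text{if it is positive}.\end{cases}$$

In either case this is an $(n,\varepsilon')$-system with $\pi(v_j)=0$, $\varphi_0(v_j)\le-1/8$ and $\varphi_j(x')\ge2c$. Make it exact by applying (F2) in the space $\mathbb Rx+Y$, and extend the new functionals to $B$ with norm one. For small $\varepsilon'$, properties (i)–(iv) hold after this perturbation. □

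The next lemma joins the pieces and completes the proof of Theorem 1.

**Lemma 8.** (i) *For each $M\ge4/c$ there are $N(M)$ and $\varepsilon'(M)>0$ with the following property. If every closed subspace of finite codimension of $B$ contains an $(N(M),\varepsilon'(M))$-system, then some sequential orbit has a subsequence $p_0=x^0,p_1,\dots$ with*

$$\|p_0\|=1,\qquad\|p_\nu\|\ge(cM/2)^\nu,\qquad\|p_\nu\|\,g(p_\nu)\ge c^{4\nu+3}g(p_0)>0.\tag{3.14}$$

(ii) *If $B$ is not superreflexive, there is an orbit as in* (2.5).

**Proof.** We build a polygonal line in stages. Stage $\nu$ starts at $p_\nu$ and uses numbers $M_\nu\ge4/c$ and $A_\nu=c^{4\nu}A_0$. Here $p_0$ is a unit vector and $A_0>0$.

*One stage.* Write $x=p_\nu$, $r=\|x\|$, $M=M_\nu$ and $A=A_\nu$. Put

$$d=cr(M-1)/n,\qquad\rho_j=cr+jd\quad(0\le j\le n).$$

Choose $n$ large and then $\varepsilon\le1/2$ small, both depending only on $M$, so that $\varepsilon cM\le1/200$ and, for all relevant $j\geq 1$,

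$$(1-\varepsilon)^2\frac{\rho_{j-1}}{\rho_j^2}\ge\frac1{\rho_{j-1}}-\frac1{2\rho_n},\qquad(1-\varepsilon)\rho_{j+1}\ge\rho_j,\qquad(1-\varepsilon)\rho_{n-1}-d\ge\frac{\rho_n}2.\tag{3.15}$$

Let $N(M),\varepsilon'(M)$ be given by Lemma 7. Let $\pi$ norm $x$. Let $Y_\nu$ be the intersection of $\ker\pi$ with the kernels of all functionals $\pi,\varphi_j$ of earlier stages. This subspace contains the required system: by hypothesis in case (i), and because it is not superreflexive in case (ii). Apply Lemma 7 to $x/r$ and $Y_\nu$, and set

$$u_{-1}=x,\qquad u_j=u_{j-1}+d_jv_j\quad(0\le j\le n),\qquad p_{\nu+1}=u_n,$$

where $d_0=r/8$ and $d_j=d$ for $j\ge1$. Choose any slopes $\sigma_j\in[(1-\varepsilon)\sigma_j^*,\sigma_j^*]$, where

$$\sigma_0^*=\frac{2A}{c^3r^2},\qquad\sigma_j^*=\frac A{\rho_j^2}\quad(j\ge1).$$

Lemma 7(i), (iii) and (3.15) give

$$\sigma_j\varphi_j(v_l)\le-\sigma_l\qquad(0\le j<l\le n).\tag{3.16}$$

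In particular, the slopes do not increase. For $j\ge1$ we have

$$\varphi_j(u_{j-1})\ge(1-\varepsilon)\rho_{j-1},\qquad\sum_{l=j}^n\sigma_ld_l\le A\Big(\frac1{\rho_{j-1}}-\frac1{\rho_n}\Big).$$

Also $\sigma_0\varphi_0(u_{-1})-\sigma_0d_0=\sigma_0\varphi_0(u_0)\ge A/\rho_0$. Together with (3.15), these inequalities yield

$$\sigma_j\varphi_j(u_{j-1})-\sum_{l=j}^n\sigma_ld_l\ge\frac A{2\rho_n}\qquad(0\le j\le n).\tag{3.17}$$

Evaluating $\varphi_n(u_n)$ and using the triangle inequality, we get

$$2r\le\rho_n/2\le\|p_{\nu+1}\|\le2\rho_n,\qquad\rho_n=cMr.\tag{3.18}$$

Finally, Lemma 7(ii) and $\varepsilon cM\le1/200$ give

$$u_j\in[0,\tfrac{39}{40}]\,p_\nu+Y_\nu\qquad(0\le j\le n).\tag{3.19}$$

*Joining the stages.* Assign to each vertex, as its level $e$, the sum of the products $\sigma_ld_l$ over all subsequent segments. Stage $\nu$ contributes between $A/r$ and $A/(2c^3r)$. Thus

$$\frac{A_\nu}{\|p_\nu\|}\le e(p_\nu)\le\frac{A_\nu}{c^3\|p_\nu\|}.\tag{3.20}$$

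By (3.18), the first slope of stage $\nu+1$ is at most $8cA/\rho_n^2\le\sigma_n$. So the slopes are nonincreasing along the whole line.

Let $\ell_j$ be an affine function of Lemma 5 belonging to stage $\nu$, and put $e^+=e(p_{\nu+1})$. By (3.18) and (3.20), $e^+\le2cA/\rho_n$. Hence (3.17) gives

$$\ell_j(0)\le e^+-\frac A{2\rho_n}\le-39e^+.$$

By (3.13) and (3.16), the second condition in (3.12) holds within stage $\nu$. In particular, $\ell_j(p_{\nu+1})\le e^+$.

The subspaces $Y_\nu$ decrease. So, by (3.19) and induction, each vertex $u$ after $p_{\nu+1}$ has the form $\alpha p_{\nu+1}+y$, with $0\le\alpha\le39/40$ and $y\in Y_{\nu+1}\subset\ker\varphi_j$. Therefore

$$\ell_j(u)=\alpha\ell_j(p_{\nu+1})+(1-\alpha)\ell_j(0)\le\big(\alpha-39(1-\alpha)\big)e^+\le0.$$

Thus Lemma 5 applies to the whole line. Taking $M_\nu=M$ for all $\nu$, we obtain (i) from (3.18) and (3.20).

*Unit parameters.* Lemma 5 gives $\omega_k\equiv1$ if every $d_j\sigma_j^{-q}$ is an integer, taken as $N_j$. As $\sigma_j$ ranges over its permitted interval, $d_j\sigma_j^{-q}$ ranges over an interval of length at least $r^mA^{-q}/\Lambda(M)$, where $\Lambda(M)$ depends only on $M$ and $s$. Integer values are therefore available when $r^mA^{-q}\ge\Lambda(M)$.

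Take $M_0=4/c$, and take $A_0$ small enough for this condition to hold at stage $0$. At each later stage, increase $M$ by one if the condition holds for the increased value, and leave it unchanged otherwise. Since $\|p_\nu\|^mA_\nu^{-q}$ increases to infinity, the condition always holds, $M_\nu\to\infty$, and $M_\nu\le M_0+\nu$.

By (3.18), $\nu^{-1}\log\|p_\nu\|\to\infty$. Hence $A_{\nu+2}=\|p_\nu\|^{-o(1)}$ and $\|p_{\nu+2}\|=\|p_\nu\|^{1+o(1)}$. Suppose that $x^k$ lies in stage $\nu+1$. Counting the steps on the first segment of stage $\nu$ shows that $k$ is at least a constant times $\|p_\nu\|^m$. By (3.20),

$$E_k\ge e(p_{\nu+2})\ge\|p_\nu\|^{-1-o(1)}\ge k^{-1/m-o(1)}.$$

The opposite inequality follows from (2.2). □

We turn to Theorem 2. For $\rho\ge1$, let $G(\rho)$ be the supremum of $r_k/r_0$ over all $g$ and all sequential orbits with $E_k\ge E_0/\rho>0$. By Lemma 1, a step for one power $s$ is also a step for any other power, with a different parameter. So $G$ does not depend on $s$.

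**Lemma 9.** *The limit $\gamma(B)=\lim_{\rho\to\infty}\log G(\rho)/\log\rho$ exists, lies in $[0,1]$, and has the properties stated in Theorem* 2(I).

**Proof.** The function $G$ is nondecreasing, and $1\le G(\rho)\le\rho$ by (3.3). Cut an orbit at the step in which its error falls below $E_0/\rho$. That step at most doubles the norm, so

$$G(\rho\rho')\le2G(\rho)G(\rho').$$

Thus $u\mapsto\log(2G(e^u))$ is nondecreasing and subadditive. By Fekete's lemma the limit $\gamma=\gamma(B)$ exists, and $2G(\rho)\ge\rho^\gamma$.

For $\gamma'>\gamma$ we have $G(\rho)\le A\rho^{\gamma'}$ with some $A$. Lemma 2 then gives $W_B(t)=O(t^{-(s-1)/(1+s\gamma')})$.

For the lower bound, take a sequential orbit with $r_0=1$, $E_k\ge E_0/\rho$ and $r:=r_k\ge\rho^\gamma/4$. After truncating it, we may assume $r=\max_{j\le k}r_j$. Multiply $g$ by a constant so that $E_k=1/\rho$. Then $E_0\le1$. Let $\varphi$ norm $x^k$, and put

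$$\ell=\varphi/(\rho r),\qquad\tilde g=\max(g,\ell).$$

Since $\ell(x^j)\le1/\rho\le E_j$, the points $x^0,\dots,x^k$ form an orbit of $\tilde g$ as well. Convexity gives $g(x^k/2)\le1/(2\rho)=\ell(x^k/2)$. Hence $x^{k+1}=x^k/2$ satisfies (3.1) for $\tilde g$, with $d=r/2$ and $\sigma=1/(\rho r)$. This step takes time

$$d\sigma^{-q}=\tfrac12r^{sq}\rho^q\ge C\rho^{q(1+s\gamma)},$$

where $C>0$ depends only on $s$. Therefore $W_B(C\rho^{q(1+s\gamma)})\ge1/(2\rho)$ for all $\rho\ge1$, and (2.6) follows. By Theorem 1(II) and (III), $\gamma(B)<1$ exactly when $B$ is superreflexive. □

The last lemma uses the homogeneous form of (F1), a device from [14].

**Lemma 10.** *Theorem* 2(II) *holds.*

**Proof.** Put $\zeta=4\log(1/c)/\log(cM/2)$. An orbit satisfying (3.14) has

$$g(p_0)/g(p_\nu)\le c^{-3}\|p_\nu\|^{1+\zeta},$$

so its existence implies $\gamma(B)\ge1/(1+\zeta)$. Fix $M$ so large that $1/(1+\zeta)>\gamma_0$. Write $N=N(M)$ and $\varepsilon'=\varepsilon'(M)$. By Lemma 8(i), each $B$ with $\gamma(B)\le\gamma_0$ has a closed subspace $Y$ of finite codimension containing no $(N,\varepsilon')$-system.

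We claim that, with $\eta=\varepsilon'^2/(4N^5)$, all $y_1,\dots,y_N\in Y$ satisfy

$$\sum_{i=1}^N\Big\|\sum_{j<i}y_j-\sum_{j\ge i}y_j\Big\|^2\le(1-\eta)N^2\sum_{j=1}^N\|y_j\|^2.\tag{3.21}$$

Normalize so that $\max_j\|y_j\|=1$, and let $S=\sum_j\|y_j\|$. Each norm on the left is at most $S$, one of them is less than $N-\varepsilon'$, and

$$N\sum_j\|y_j\|^2-S^2=\sum_{j<l}(\|y_j\|-\|y_l\|)^2.$$

If all $\|y_j\|\ge1-\varepsilon'/(2N)$, then one norm on the left is at most $S-\varepsilon'/2$. Otherwise the last sum is at least $(\varepsilon'/(2N))^2$. In both cases the left side of (3.21) falls short of $N^2\sum_j\|y_j\|^2\le N^3$ by at least $(\varepsilon'/(2N))^2$. This proves the claim.

If the assertion failed, there would be spaces $B_i$, $i\ge2$, with $\gamma(B_i)\le\gamma_0$ and with no equivalent norm of power type $i$. Let $Y_i\subset B_i$ be as above. Inequality (3.21) passes to the $\ell^2$-sum $X$ of the $Y_i$, so $X$ is superreflexive by (F1). Each $B_i$ embeds isomorphically in the superreflexive space $X\oplus\ell^2$. By (F3), all the $B_i$ then have equivalent norms of one finite power type, a contradiction. □

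## 4. COMMENTS AND APPLICATIONS

Theorem 1 shows that the passage from (1.3) to (1.4) can change the order of convergence. Let $B$ be the $\ell^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$. It is reflexive, smooth and strictly convex, so both methods have uniquely determined iterates. It is not superreflexive, since it contains every finite dimensional $\ell^\infty$-space almost isometrically.

Take $s=2$, $\omega_k=1$, and the function and initial point of (2.5). The error of (1.3) is $k^{-1/3+o(1)}$. For (1.4), the optimality condition gives, as in [3, Lemma 2],

$$g(x^{k+1})-g(z)\le D_f(z,x^k)-D_f(z,x^{k+1}).$$

Since the values decrease, its error on the same problem is at most $D_f(z,x^0)/k$.

The equality (2.4) does not rely on a bad choice among several proximal points. In Lemma 6 we have $\ell_j(0)<0$, and $\ell_j(u_l)<e_l$ unless $l\in\{j-1,j\}$. Replace $g$ by the largest convex function with the same values at $0,u_0,\dots,u_n$. The new function equals $\ell_j$ only on $[u_{j-1},u_j]$. Every proximal point of the $j$-th step must lie on this segment, where the penalty is strictly convex. So the proximal point is unique.

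Whether $\gamma(B)<1$ does not depend on the choice of an equivalent norm, but the value of $\gamma(B)$ does. In a Hilbert space the distance to a solution never increases, so $\gamma=0$. The following result applies to that space too. It shows that no choice of $\gamma<1$ in Theorem 1(II) can serve all equivalent norms of an infinite dimensional space.

**Proposition 1.** *Every infinite dimensional Banach space has equivalent norms for which $\gamma(B)$ is arbitrarily close to $1$.*

**Proof.** Let $1<\alpha<2$ and $0<\beta<2-\alpha$. Choose $N$ with

$$\sum_{i=1}^N\alpha^{-i}\ge\frac1{1-\beta}.$$

Take a normalized basic sequence $(w_l)_{l>-N}$, with biorthogonal functionals $w_l^*\in B^*$ of norm at most $C$. Let the new unit ball be the closed convex hull of the vectors $\pm w_l$ and the old ball of radius $1/((2N+1)C)$. For $j\ge1$, put

$$\varphi_j=\sum_{l=j-N}^{j-1}w_l^*-\sum_{l=j}^{j+N}w_l^*.$$

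In the new norm, $\|w_j\|=\|\varphi_j\|=-\varphi_j(w_j)=1$. We apply Lemma 5 with

$$v_j=w_j,\quad d_j=\alpha^j,\quad u_j=\sum_{l\le j}\alpha^lw_l,\quad\sigma_j=(\beta/\alpha)^j,\quad e_j=\frac{\beta^{j+1}}{1-\beta}.$$

The choice of $N$ gives $\ell_j(0)\le0$. For $j<l\le j+N$, use (3.13). For $l>j+N$,

$$\ell_j(u_l)=\beta^j\Big(\frac1{1-\beta}-\sum_{i=0}^N\alpha^i\Big)\le0.$$

So the $u_j$ form an orbit, and $\|u_j\|\ge\varphi_{j+1}(u_j)\ge\alpha^j$. Hence $\gamma(B)\ge\log\alpha/\log(1/\beta)$ in the new norm. Let $\beta\uparrow2-\alpha$ and then $\alpha\downarrow1$. □

Lemma 3 gives no numerical value for the exponent of a particular superreflexive space, and Theorem 2(II) gives none for $p$. Also, the exact exponent (2.6) concerns the sequential method with arbitrary parameters. We have not determined whether, in every superreflexive space, constant parameters or parallel steps lead to the same exponent. Finally, Theorem 2 and the self-duality of superreflexivity show that $\gamma(B)=1$ if and only if $\gamma(B^*)=1$. We do not know whether $\gamma(B)=\gamma(B^*)$ in general.

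## REFERENCES

[1] Alber, Ya.I., Burachik, R.S. and Iusem, A.N., A proximal point method for nonsmooth convex optimization problems in Banach spaces, *Abstr. Appl. Anal.*, 2, 1997, 97-120.

[2] Bollobás, B., An extension to the theorem of Bishop and Phelps, *Bull. London Math. Soc.*, 2, 1970, 181-182.

[3] Butnariu, D. and Iusem, A.N., On a proximal point method for convex optimization in Banach spaces, *Numer. Funct. Anal. Optim.*, 18, 1997, 723-744.

[4] Chen, G. and Teboulle, M., Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, 3, 1993, 538-543.

[5] DeVore, R.A. and Temlyakov, V.N., Some remarks on greedy algorithms, *Adv. Comput. Math.*, 5, 1996, 173-187.

[6] Enflo, P., Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.*, 13, 1972, 281-288.

[7] Gruntkowska, K. and Richtárik, P., Non-Euclidean broximal point method: a blueprint for geometry-aware optimization, arXiv:2510.00823, 2025.

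[8] Güler, O., On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, 29, 1991, 403-419.

[9] James, R.C., Uniformly non-square Banach spaces, *Ann. of Math.*, 80, 1964, 542-550.

[10] Kelner, J.A., Lee, Y.T., Orecchia, L. and Sidford, A., An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations, *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014, 217-226.

[11] Klusowski, J.M. and Siegel, J.W., Sharp convergence rates for matching pursuit, arXiv:2307.07679, 2023.

[12] Martinet, B., Régularisation d'inéquations variationnelles par approximations successives, *Rev. Française Informat. Recherche Opérationnelle*, 4, 1970, 154-158.

[13] Mukherjee, I., Rudin, C. and Schapire, R.E., The rate of convergence of AdaBoost, *J. Mach. Learn. Res.*, 14, 2013, 2315-2347.

[14] Pisier, G., Martingales with values in uniformly convex spaces, *Israel J. Math.*, 20, 1975, 326-350.

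[15] Pisier, G., Martingales in Banach Spaces, *Cambridge University Press*, Cambridge, 2016.

[16] Rockafellar, R.T., Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, 14, 1976, 877-898.

[17] Schäffer, J.J. and Sundaresan, K., Reflexivity and the girth of spheres, *Math. Ann.*, 184, 1970, 163-168.

[18] Taylor, A.B., Hendrickx, J.M. and Glineur, F., Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.*, 27, 2017, 1283-1313.
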